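# On the Geometric Ergodicity of Two-Block Gibbs Samplers With and Without Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-block Gibbs sampler that alternates exact draws of a vector of normal random effects and of their covariance matrix. Within two classes of proper priors, we determine exactly which priors make this sampler geometrically ergodic for every regular likelihood function. The regular likelihood functions include all finite sums and products of bounded, positive, quasi-concave functions. They need not be log-concave, and they need not identify the random effects.

The first class consists of models with independent scalar variance components, each with an arbitrary proper prior. Here the sampler is geometrically ergodic for every regular likelihood function if and only if it is geometrically ergodic when run on the prior alone. We give an explicit lower bound for the spectral gap with data in terms of the gap without data.

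The second class allows any proper prior for the covariance matrix under which, given the effects, the smallest eigenvalue exceeds a fixed level with probability bounded away from zero. Here a single normal observation can destroy geometric ergodicity. We obtain instead a necessary and sufficient condition on the marginal prior density of the effects. Every proper inverse-Wishart prior satisfies it.

## 1 Introduction

Geometric ergodicity is the usual justification for attaching standard errors to the output of a Gibbs sampler. For hierarchical models it has mostly been established one family at a time, with a drift function fitted to a particular prior and likelihood. Hobert and Geyer (1998) and Román and Hobert (2012) treat normal data with inverse-gamma or power priors. Pal and Khare (2014), Awadelkarim et al. (2026) and de la Cruz and Humeniy (2026) treat linear models with other scale mixtures. Wang and Roy (2018) and Rao and Roy (2021) treat latent variable samplers for binary data, under conditions that exclude separation.

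Broader results exist for related questions. Papaspiliopoulos and Roberts (2008) classify location hierarchies by the tails of their errors. Ascolani and Zanella (2024) allow general likelihood functions, and bound mixing times from warm starts for random data as the number of groups grows.

Nygren (n.d.) suggested a different approach: run the sampler on the prior, and argue that data can only weaken the dependence between the blocks. He applied this idea to normal means with a known covariance matrix. For an unknown covariance matrix he returned to a direct argument, which requires an informative inverse-Wishart prior and a log-concave likelihood function that identifies the random effects. A simulation led him to doubt that these assumptions could be relaxed much.

This paper asks how far the comparison with the prior extends to unknown variances. For $q$ independent variance components with arbitrary proper priors, and $d$ effects in all, we prove after a normalization of scale that

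$$\mathrm{Gap}(L)\ \ge\ 10^{-6d}\,\mathrm{Gap}(1)^{q+2}\,\kappa_{2\sqrt q}(L).$$

Here $\mathrm{Gap}(L)$ is the spectral gap with likelihood function $L$, and $\mathrm{Gap}(1)$ is the gap with no data. The last factor depends on $L$ alone, and is positive for every regular $L$. Regular data may therefore slow the sampler, but they cannot destroy its geometric ergodicity. For dependent variances this principle is false. Under a nondegeneracy assumption we find the exact condition that replaces it.

We use no drift function. Our lower bounds follow the path method of Diaconis and Stroock (1991) and Sinclair (1992). The paths are built from the prior alone, and are chosen so that a regular likelihood function falls by at most a constant factor along them. They resemble the segments in the classical proof of the Poincaré inequality for domains that are star-shaped with respect to a ball. Our upper bound rests on an inequality of Lovász and Simonovits (1993).

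Section 2 gives background, and section 3 proves the two basic bounds. Sections 4 and 5 treat the two classes of priors, and section 6 contains examples. The longer proofs are in sections 8 to 10.

## 2 Markov Chain Background

### 2.1 The Sampler

Let $\pi_0$ be a probability measure on the positive definite $d\times d$ matrices, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. The joint prior and the marginal prior density of the effects $\beta\in\mathbf R^d$ are

$$J(d\beta,d\Sigma)=\varphi_\Sigma(\beta)\,d\beta\,\pi_0(d\Sigma),\qquad \nu(\beta)=\int\varphi_\Sigma(\beta)\,\pi_0(d\Sigma).$$

The density $\nu$ is nonincreasing along rays from the origin. We also write $\nu(A)$ for the prior probability of a set $A$. The closed Euclidean ball with center $x$ and radius $R$ is $B(x,R)$, and $B_R=B(0,R)$.

A *likelihood function* is a bounded measurable $L:\mathbf R^d\to[0,\infty)$ with $\int L\,d\nu>0$. The posterior is proportional to $L(\beta)J(d\beta,d\Sigma)$. One iteration of the sampler draws $\beta$ from the density proportional to $L\varphi_\Sigma$, and then $\Sigma$ from $J(d\Sigma\mid\beta)$. Both draws are exact. For log-concave $L$, Nygren and Nygren (2006) give a method for the first.

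The sampler is *geometrically ergodic* if there are $t<1$ and a finite function $G$ with the following property. From every $\Sigma_0$ in the support of $\pi_0$, the total variation distance to the posterior after $n$ iterations is at most $G(\Sigma_0)t^n$.

The two marginal chains are reversible, have nonnegative spectrum, and share the spectral gap (Liu, Wong and Kong 1994)

$$\mathrm{Gap}(L)=\inf_{f,g}\ \frac{\int (f(\beta)-g(\Sigma))^2L(\beta)\,dJ}{\inf_{c\in\mathbf R}\int (f-c)^2L\,d\nu}\ \le 1. \tag{1}$$

The infimum is over bounded measurable $f,g$ for which the denominator is positive.

**Fact 2.1.** The sampler is geometrically ergodic if and only if $\mathrm{Gap}(L)>0$.

*Proof.* An irreducible, reversible and geometrically ergodic chain has a positive spectral gap (Roberts and Rosenthal 1997; Roberts and Tweedie 2001). Conversely, a positive gap gives geometric convergence from any initial law with a square integrable density relative to the posterior. For $\Sigma_0$ in the support of $\pi_0$ we have $\nu\ge c\,\varphi_{0.9\Sigma_0}$ for some $c>0$. Hence $\int\varphi_{\Sigma_0}^2/\nu<\infty$. Since $L$ is bounded, the first draw of $\beta$ has such a density. □

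### 2.2 Regular Likelihood Functions

**Definition 2.1.** Let $\kappa_R(L)\in[0,1]$ be the largest $\kappa$ such that

$$L(s\beta+u)\ge\kappa L(\beta)\qquad\text{for all }\beta\in\mathbf R^d,\quad 0\le s\le\tfrac12,\quad |u|\le R.$$

We call $L$ *regular* if $\kappa_R(L)>0$ for every $R$.

Recall that $L$ is quasi-concave if its upper level sets are convex. Log-concave functions are quasi-concave.

**Fact 2.2.** If $L$ is quasi-concave, then $\kappa_R(L)\ge\inf_{B_{2R}}L/\sup L$. Bounded, positive, quasi-concave functions are regular. Regularity is preserved by finite sums, finite products and invertible affine changes of variables.

*Proof.* The point $s\beta+u$ is a convex combination of $\beta$ and $u/(1-s)\in B_{2R}$. Hence $L(s\beta+u)\ge\min(L(\beta),\inf_{B_{2R}}L)$, which gives the bound. If $L$ is positive, then $\inf_{B_{2R}}L>0$, since it is at least the minimum of $L$ over the vertices of a simplex containing the ball. The last assertion follows directly from the definition. □

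A model is therefore regular whenever each observation contributes a bounded, positive, unimodal or monotone function of a linear predictor. This covers binary regression with a logit, probit or Student link, Poisson regression, and regression with normal or Student errors of known scale. Finite mixtures of these models with known weights are also covered. No condition is placed on the design or the responses.

## 3 Two Bounds for the Spectral Gap

### 3.1 An Upper Bound

We use the following result of Lovász and Simonovits (1993); see also Guédon (1999). If a random vector $X$ has a log-concave density, then for $r>0$ and $t\ge1$,

$$\Pr(|X|>tr)\le\Pr(|X|>r)^{(t+1)/2}. \tag{2}$$

**Lemma 3.1.** *Let $L$ be log-concave. Let $W$ be the Euclidean norm of a subvector of $\beta$, and $F$ its posterior distribution function. Then for almost every $r>0$,*

$$rF'(r)\ge\tfrac12\,\mathrm{Gap}(L)\,F(r)(1-F(r)).$$

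*Proof.* Let $T=T(\Sigma)$ be the posterior probability that $W>r$, given $\Sigma$. Given $\Sigma$, the subvector has a log-concave density (Prékopa 1973). By (2), $F(tr)-F(r)\ge E[T-T^{(t+1)/2}]$. Divide by $t-1$ and let $t\downarrow1$. Fatou's lemma gives

$$rF'(r)\ge\tfrac12E[T\log(1/T)]\ge\tfrac12E[T(1-T)].$$

Now take $f=1\{W>r\}$ and $g=T$ in (1). □

### 3.2 A Lower Bound

By the law of $X$ *on* an event $A$ we mean the measure $\Pr(X\in\cdot\,,A)$.

**Definition 3.1.** Let $0<\rho<1$. The prior *admits paths* with constants $(M,\rho,R)$ if there are random pairs $(x_k,S_k)$ for $k\ge0$, a random pair $(x_*,S_*)$ and a finite random index $K$ such that:

(i) $x_0$ has density $\nu$, $x_*$ is independent of $x_0$, and $(x_k,S_k)=(x_*,S_*)$ for $k\ge K$.

(ii) $|x_k-2^{-k}x_0|\le R$ for every $k$.

(iii) The law of $(x_*,S_*)$ is at most $MJ$. For every $k$, the laws of $(x_k,S_k)$ and of $(x_{k+1},S_k)$ on $\{k<K\}$ are each at most $M\rho^kJ$.

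**Lemma 3.2.** *If the prior admits paths with constants $(M,\rho,R)$, then every likelihood function satisfies*

$$\mathrm{Gap}(L)\ge\frac{(1-\sqrt\rho)^2}{4M}\,\kappa_R(L).$$

*Proof.* We may assume $\kappa=\kappa_R(L)>0$. Fix $f$ and $g$, and put $e(\beta,\Sigma)=f(\beta)-g(\Sigma)$ and $D=\int e^2L\,dJ$. By (i),

$$f(x_0)-f(x_*)=\sum_{k\ge0}1\{k<K\}\,[e(x_k,S_k)-e(x_{k+1},S_k)].$$

By (ii), $L(x_0)\le L(x_l)/\kappa$ for every $l\ge0$. Thus (iii) gives, for $l=k$ and $l=k+1$,

$$E[L(x_0)\,e(x_l,S_k)^2\,1\{k<K\}]\le M\rho^kD/\kappa.$$

By Minkowski's inequality,

$$E[L(x_0)(f(x_0)-f(x_*))^2]\le\frac{4MD}{\kappa(1-\sqrt\rho)^2}.$$

Conditioning on $x_*$ shows that the left side is at least the denominator in (1). □

Condition (ii) makes all paths contract at the same pace. This lets us combine independent parts of a prior, even when the likelihood function ties them together.

**Lemma 3.3.** *Suppose $J=J_1\otimes\cdots\otimes J_q$, where $J_j$ admits paths with constants $(M_j,\rho_j,R_j)$. Then $J$ admits paths with*

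$$M=4^q\prod_jM_j,\qquad\rho=\max_j\rho_j,\qquad R^2=\sum_jR_j^2.$$

*Proof.* Use independent paths, and let $K=\max_jK_j$. Conditions (i) and (ii) and the bound for $(x_*,S_*)$ are immediate. In factor $j$, each pair in (iii) has unrestricted law at most $2M_jJ_j$. Since $\{k<K\}$ is the union of the events $\{k<K_j\}$, the joint law on this event is at most $q2^{q-1}(\prod_jM_j)\rho^kJ$. □

## 4 Models with Independent Variance Components

Let $\beta=(\beta_1,\dots,\beta_q)$ with $\beta_j\in\mathbf R^{m_j}$. Suppose the pairs $(\beta_j,\sigma_j)$ are independent under the prior, with

$$\beta_j\mid\sigma_j\sim N(0,\sigma_j^2I).$$

Each $\sigma_j$ may have any probability distribution on $(0,\infty)$. A point mass gives a block of fixed effects with a normal prior. Known prior means and known correlation matrices can be absorbed into $L$.

Let $F_j$ be the prior distribution function of $|\beta_j|$, which is continuously differentiable on $(0,\infty)$. Define

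$$\eta_j=\inf_{r>0}\frac{rF_j'(r)}{F_j(r)(1-F_j(r))}.$$

This is the least slope of the log-odds of $F_j$ against $\log r$. Up to a factor of two, it is the isoperimetric constant of $\log|\beta_j|$ in the sense of Bobkov and Houdré (1997).

**Lemma 4.1.** *Consider one block, of dimension $m$, whose norm has prior median $1$. Suppose $0<\eta\le\min(\eta_j,1)$. Then its prior admits paths with constants $(110^m/\eta,\ 2^{-\eta/2},\ 2)$.*

*Proof.* See section 8. □

**Theorem 4.1.** *For the model of this section, the following are equivalent.*

*(a) The sampler with no data, $L\equiv1$, is geometrically ergodic.*

*(b) $\eta_j>0$ for every $j$.*

*(c) The sampler is geometrically ergodic for every regular likelihood function.*

*Moreover, if the blocks are scaled so that each $|\beta_j|$ has prior median $1$, then every likelihood function satisfies*

$$\mathrm{Gap}(L)\ge10^{-6d}\,\mathrm{Gap}(1)^{q+2}\,\kappa_{2\sqrt q}(L). \tag{3}$$

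*Proof.* Rescaling the blocks changes neither the gaps, nor the $\eta_j$, nor regularity. We may therefore assume that the medians equal $1$. Put $\gamma=\mathrm{Gap}(1)$.

Lemma 3.1 with $L\equiv1$ gives $\eta_j\ge\gamma/2$, so (a) implies (b). Lemmas 4.1, 3.3 and 3.2 show that (b) implies (c). The constant function is regular, so (c) implies (a).

For (3), assume $\gamma>0$ and apply Lemma 4.1 to each block with $\eta=\gamma/2$. Since $q\le d$, Lemma 3.3 gives paths with

$$M\le880^d\gamma^{-q},\qquad\rho=2^{-\gamma/4},\qquad R=2\sqrt q.$$

We have $1-2^{-\gamma/8}\ge\gamma/13$ for $\gamma\le1$, and $4\cdot13^2\cdot880<10^6$. Lemma 3.2 now yields (3). □

**Remark 4.1.** The exponent $q+2$ cannot be replaced by any number below $q$, whatever the constant. Take $m_j=1$, and let $\sigma_j$ equal $1$ or $T$ with probabilities $3/4$ and $1/4$. For large $T$ the medians lie in $[1/2,1]$. With no data, the variances follow independent two-state chains, each with gap at least $c/T$. Hence $\mathrm{Gap}(1)\ge c/T$.

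Let $L$ be the indicator of the convex set

$$B_{4\sqrt q}+\{x:0\le x_i\le2x_j\text{ for all }i,j\}.$$

Then $\kappa_{2\sqrt q}(L)=1$ after rescaling. In (1) take $f=1\{|\beta|>A\}$ and $g=1\{\text{all }\sigma_j=T\}$, with $A$ a large multiple of $\sqrt{\log T}$. The denominator stays bounded below. On the support of $L$ every coordinate is at least $c|\beta|-C$, so the numerator is at most $C(A/T)^q+Ce^{-cA^2}$. Hence $\mathrm{Gap}(L)\le CT^{-q}(\log T)^{q/2}$, with constants depending only on $q$.

## 5 Models with a General Covariance Matrix

We now impose no structure on $\Sigma$. Call the prior *nondegenerate* if there are $\sigma_0,\delta>0$ such that

$$\int_{\Sigma\succeq\sigma_0^2I}\varphi_\Sigma(x)\,\pi_0(d\Sigma)\ge\delta\,\nu(x)\qquad\text{for all }x. \tag{4}$$

In words, $\Pr(\Sigma\succeq\sigma_0^2I\mid\beta)\ge\delta$. This holds for any prior whose eigenvalues are bounded away from zero, and for proper inverse-Wishart priors.

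The prior satisfies the *cone condition* if there are $C,\epsilon,R_0>0$ such that

$$\nu(B(tx,t))\le C\,t^{-\epsilon}\,\nu(x)\qquad\text{for all }t\ge2\text{ and }|x|\ge R_0. \tag{5}$$

The left side is the prior probability of the ball $B(x,1)$ after dilation by $t$. The condition asks that this probability decay like a power of $t$, uniformly relative to the density at $x$.

The first of our three lemmas turns a qualitative hypothesis into a uniform one. It holds for every prior.

**Lemma 5.1.** *Suppose $\mathrm{Gap}(L)>0$ for every bounded, positive, quasi-concave $L$. Then there are $R,\gamma>0$ such that $\mathrm{Gap}(1_A)\ge\gamma$ for every closed convex set $A\supset B_R$.*

**Lemma 5.2.** *For a nondegenerate prior, the conclusion of Lemma 5.1 implies the cone condition.*

**Lemma 5.3.** *A nondegenerate prior that satisfies the cone condition admits paths.*

The proofs are in section 9.

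**Theorem 5.1.** *For a nondegenerate prior, the following are equivalent.*

*(a) The sampler is geometrically ergodic for every bounded, positive, quasi-concave likelihood function.*

*(b) The cone condition holds.*

*(c) There are $c,R>0$ such that $\mathrm{Gap}(L)\ge c\,\kappa_R(L)$ for every likelihood function.*

*(d) The sampler is geometrically ergodic for every regular likelihood function.*

*Proof.* By Fact 2.1 and Lemmas 5.1 and 5.2, (a) implies (b). By Lemmas 5.3 and 3.2, (b) implies (c). Fact 2.1 shows that (c) implies (d), and Fact 2.2 shows that (d) implies (a). □

**Corollary 5.1.** *Suppose the prior is a finite product of independent factors. Suppose each factor is either a variance component with $\eta_j>0$, or is nondegenerate and satisfies the cone condition. Then the sampler is geometrically ergodic for every regular likelihood function.*

*Proof.* Rescale the variance components, and combine Lemmas 4.1, 5.3, 3.3 and 3.2. □

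## 6 Examples

### 6.1 Example 1: Common Priors for a Variance

Say that a positive random variable $Y$ has a *halving tail* if there is $\Lambda>1$ such that $\Pr(Y>\Lambda r)\le\frac12\Pr(Y>r)$ for all large $r$. Bounded variables qualify.

**Claim 6.1.** If $\sigma_j$ and $1/\sigma_j$ have halving tails, then $\eta_j>0$. If $\eta_j>0$, then $E[\sigma_j^{\epsilon}+\sigma_j^{-\epsilon}]<\infty$ for some $\epsilon>0$.

*Proof.* See section 10. □

Theorem 4.1 thus gives geometric ergodicity for any combination of half-Cauchy, half-Student, half-normal, uniform, gamma, inverse-gamma and log-normal priors, with any hyperparameters that make them proper. It also shows that a log-Cauchy prior fails already with no data.

### 6.2 Example 2: Inverse-Wishart Priors

Let $\beta$ be an $m\times p$ matrix with independent $N(0,\Omega)$ rows. Let $\Omega$ have an inverse-Wishart prior with positive definite scale matrix $\Psi$ and $m_0>p-1$ degrees of freedom. These are exactly the proper inverse-Wishart priors.

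**Claim 6.2.** This prior is nondegenerate, and satisfies the cone condition with $\epsilon=m_0-p+1$.

*Proof.* See section 10. □

By Corollary 5.1, we may add normal fixed effects and further independent random effects. For regular likelihood functions, this removes both Nygren's assumption $m_0>p+1$ and his identification assumption.

In particular, the exact two-block sampler for the separated logistic data in his section 6.3 is geometrically ergodic under any proper gamma prior for the precision. That section presents the model as a non-geometric example. Its simulation approximates one block by an inner loop, and we make no claim about that approximation.

### 6.3 Example 3: One Observation Can Destroy Geometric Ergodicity

For $i=0,1,\dots$, let $a_i$ be the distance from $i$ to the nearest perfect square. Take $d=2$, and give prior probability $2^{-i-1}$ to $\Sigma_i=\mathrm{diag}(4^{a_i},4^i)$. This prior is nondegenerate, but its two variances are dependent.

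**Claim 6.3.** The sampler is geometrically ergodic with no data. It is not geometrically ergodic for $L(\beta)=\exp(-\beta_1^2/2)$.

*Proof.* Given $f$ and $g$, put $g_i=g(\Sigma_i)$ and $e_i=\int(f-g_i)^2\varphi_{\Sigma_i}$. Since $|a_{i+1}-a_i|\le1$, the integrals $\int\min(\varphi_{\Sigma_i},\varphi_{\Sigma_{i+1}})$ are bounded below. Hence $(g_{i+1}-g_i)^2\le C(e_i+e_{i+1})$. The Cauchy–Schwarz inequality gives

$$(g_i-g_0)^2\le C\sum_{k<i}2^{(i-k)/2}(g_{k+1}-g_k)^2.$$

Summing against $2^{-i}$, we find $\int(f-g_0)^2d\nu\le C\sum_i2^{-i}e_i$. Thus $\mathrm{Gap}(1)>0$.

With the observation, the posterior probability of $\Sigma_i$ is comparable to $2^{-b_i}$, where $b_i=i+a_i$. The increments of $b_i$ lie in $[0,2]$. Fix a large integer $l$ and put $i_0=l^2-l+1$. Then $b_i=l^2$ for $i_0\le i\le l^2$.

Let $H(r)$ be the posterior probability that $|\beta_2|>r$. Since $\beta_2\mid\Sigma_i\sim N(0,4^i)$, we have $H(2^{l^2})\ge c\,2^{-l^2}$. Bounding normal tails by third moments,

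$$H(2^{i_0})\le C\,2^{-l^2}\Big(\sum_{i<i_0}2^{2(i_0-i)}2^{-3(i_0-i)}+l+1\Big)\le C\,l\,2^{-l^2}.$$

Above the median, Lemma 3.1 gives $H(tr)\le t^{-\gamma/4}H(r)$, where $\gamma=\mathrm{Gap}(L)$. Hence $c/l\le2^{-(l-1)\gamma/4}$ for all large $l$, which forces $\gamma=0$. □

## 7 Concluding Discussion

For independent variance components, the sampler run on the prior decides whether the sampler is geometrically ergodic for all regular data. For a general nondegenerate prior, the cone condition decides the same question.

These results have limits. The bound (3) is far too small to set the length of a run. We have assumed proper priors and exact draws of both blocks, so our theorems do not contain the results for improper priors or latent variable samplers cited in section 1. Finally, priors that are both dependent and degenerate, such as the horseshoe with an unknown global scale, fall outside both characterizations.

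## 8 Appendix A: Paths for One Variance Component

We prove Lemma 4.1. Let $F$ be the prior distribution function of the norm, and put $H=1-F$ and $\rho=2^{-\eta/2}\ge1/2$. Write $\nu(r)$ for the value of the density on the sphere of radius $r$, and $\omega$ for the area of the unit sphere. Put

$$h(r)=rF'(r)=\omega r^m\nu(r).$$

*Step 1: Tail estimates.* The hypothesis gives $h\ge(\eta/2)\min(F,H)$. Since $F(1)=1/2$, integration gives

$$H(2^kr)\le\rho^kH(r)\quad(r\ge1),\qquad F(2^{-k}r)\le\rho^kF(r)\quad(r\le1). \tag{6}$$

Since $\nu(r)$ is nonincreasing, integrating it over $B_r$ and over $B_r\setminus B_{r/2}$ gives

$$h(r)\le mF(r),\qquad h(r)\le2mH(r/2). \tag{7}$$

*Step 2: Moving toward the unit sphere.* Draw $x_0$ from $\nu$, and let $N$ be the integer part of $\big|\log_2|x_0|\big|$. For $0\le k\le N$, put $y_k=2^{-k}x_0$ if $|x_0|\ge1$, and $y_k=2^kx_0$ otherwise. Then $1/2<|y_N|<2$. By (6), $\Pr(N\ge k)\le\rho^k$.

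On $\{k\le N\}$, the vector $y_k$ has density $h_k(r)/(\omega r^m)$ at radius $r$, where

$$h_k(r)=h(2^kr)\quad(r\ge1),\qquad h_k(r)=h(2^{-k}r)\quad(r<1).$$

For $k\ge1$, (6) and (7) give $h_k\le4m\rho^k\min(F,H)$. Also $h_0=h\le m$. Hence, for every $k\ge0$,

$$h_k\le(8m/\eta)\rho^kh,\qquad h_k\le2m\rho^k. \tag{8}$$

*Step 3: The terminal pair.* Fix a unit vector $e$. Draw $S_*$ from $J(\cdot\mid e)$ and $x_*$ uniformly from $B_1$, independently of each other and of $x_0$.

For $x\in B_1$ we have $\varphi_\Sigma(e)\le\varphi_\Sigma(x)$, because $\Sigma$ is a multiple of $I$. Also $\nu(1)=h(1)/\omega\ge\eta/(4\omega)$. Consequently, if a measure on $B_1$ has density at most $D$, then its product with the law of $S_*$ is at most

$$(4\omega D/\eta)\,J. \tag{9}$$

Taking $D=m/\omega$, the law of $(x_*,S_*)$ is at most $(4m/\eta)J$.

*Step 4: The path.* For $0\le k\le N$, draw $S_k$ from $J(\cdot\mid y_k)$ and put $x_{k+1}=y_k/2$. Put $S_k=S_*$ for $k\ge N+1$, and $x_k=x_*$ for $k\ge K:=N+2$.

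Condition (i) is clear. If $|x_0|\ge1$ and $k\le N+1$, then $x_k=2^{-k}x_0$. In all other cases both of these vectors lie in $B_1$. This proves (ii) with $R=2$.

It remains to check (iii). For $0<a\le1$, the image of $J$ under $(x,\Sigma)\mapsto(ax,\Sigma)$ is at most $a^{-m}J$, because $\varphi_\Sigma(x/a)\le\varphi_\Sigma(x)$.

On $\{k\le N\}$, the law of $(y_k,S_k)$ is at most $(8m/\eta)\rho^kJ$ by (8). On this event $x_k$ equals $y_k$ or $y_k/4$, and $x_{k+1}=y_k/2$. So both pairs in (iii) have law at most $(8m/\eta)(1+4^m)\rho^kJ$ there.

On $\{k=N+1\}$, the vector $x_k=y_{k-1}/2$ has norm between $1/4$ and $1$. By (8), its density on this event is at most $4m4^m\rho^k/\omega$. By (9), the law of $(x_k,S_k)$ there is at most $(16m4^m/\eta)\rho^kJ$. The other pair is $(x_*,S_*)$, whose law on this event is at most $(4m/\eta)\rho^{k-1}J$.

Adding the two cases gives (iii) with constant $26m4^m/\eta\le110^m/\eta$. □

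## 9 Appendix B: Proofs of the Lemmas in Section 5

### 9.1 Proof of Lemma 5.1

We use two consequences of (1). First, if $\varepsilon L'\le L\le L'$, then $\mathrm{Gap}(L)\le\mathrm{Gap}(L')/\varepsilon$. Second, the gap is upper semicontinuous under bounded pointwise convergence of likelihood functions, since each ratio in (1) is continuous.

Suppose the conclusion fails. Then every ball lies in a closed convex set whose indicator has arbitrarily small gap. By semicontinuity, we may take that set to be compact.

Start with $\varepsilon_1=1/2$ and $A_0=\emptyset$. Given $\varepsilon_n$ and $A_{n-1}$, choose a compact convex set $A_n\supset A_{n-1}\cup B_n$ with $\mathrm{Gap}(1_{A_n})<\varepsilon_n/n$. The function

$$L_n=\sum_{i\le n}\varepsilon_i1_{A_i}$$

lies between $\varepsilon_n1_{A_n}$ and $1_{A_n}$, so $\mathrm{Gap}(L_n)<1/n$. Now choose $0<\varepsilon_{n+1}\le\varepsilon_n/2$ so small that every likelihood function within $2\varepsilon_{n+1}$ of $L_n$ in supremum norm also has gap below $1/n$.

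The limit $L=\sum_i\varepsilon_i1_{A_i}$ is bounded and positive. It is quasi-concave, because the $A_i$ are nested convex sets. Its gap is below $1/n$ for every $n$, a contradiction. □

### 9.2 A Shift Inequality

In the rest of this section the prior is nondegenerate. Constants $C$ may change from line to line, but do not depend on $x$, $t$ or $k$.

For $\Sigma\succeq\sigma_0^2I$, the quadratic form of $\Sigma^{-1}$ at $y/2+w$ is at most $y^T\Sigma^{-1}y+2|w|^2/\sigma_0^2$. Hence

$$\varphi_\Sigma(y)\le e^{|w|^2/\sigma_0^2}\,\varphi_\Sigma(y/2+w). \tag{10}$$

Take $y=sx+v$ and $w=-v/2$, and integrate over $\Sigma\succeq\sigma_0^2I$. Using (4) and the monotonicity of $\nu$ along rays, we obtain

$$\nu(sx+v)\le\delta^{-1}e^{|v|^2/(4\sigma_0^2)}\,\nu(x)\qquad\text{for all }x,v\text{ and }s\ge2. \tag{11}$$

Note also that (4) makes $\nu$ bounded.

### 9.3 Proof of Lemma 5.2

We may assume $R\ge1$. Fix $x$ with $|x|\ge2$, and define

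$$A=B_R+\{sy:s\ge0,\ y\in B(x,1)\},\qquad H(r)=\nu(A\setminus B_r).$$

The set $A$ is closed and convex, and contains $B_R$. Under the likelihood function $1_A$, the posterior probability of $B_r$ is at least $\nu(B_1)$ for $r\ge1$. Lemma 3.1 therefore gives $-rH'(r)\ge\epsilon H(r)$ for almost every $r\ge1$, where $\epsilon=\gamma\nu(B_1)/2$. Hence

$$H(tr)\le t^{-\epsilon}H(r)\qquad(r\ge1,\ t\ge1). \tag{12}$$

*An upper bound for $H$.* Put $r_0=3|x|+R$. A point of $A$ has the form $sy+u$, with $y\in B(x,1)$ and $|u|\le R$. Here $|x|/2\le|y|\le3|x|/2$. If the norm of the point lies in $(r_0,2r_0]$, it follows that $2\le s\le12+3R$.

Such points lie within a bounded distance of the segment $\{sx:2\le s\le12+3R\}$. They fill a volume of at most $C|x|$, and by (11) the density there is at most $C\nu(x)$. Using (12),

$$H(r_0)\le\frac{H(r_0)-H(2r_0)}{1-2^{-\epsilon}}\le C|x|\,\nu(x). \tag{13}$$

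*A lower bound for $H$.* Let $t\ge12+2R$ and $D=B(tx,t)$. For integers $0\le i\le|x|/6$, put $D_i=(1-3i/|x|)D$.

There are at least $|x|/6$ of these balls. They are disjoint, because consecutive centers are $3t$ apart and the radii are at most $t$. They lie in $A$, at distance at least $t|x|/4$ from the origin. Monotonicity along rays gives $\nu(D_i)\ge2^{-d}\nu(D)$.

Since $t|x|/4\ge tr_0/(12+2R)$, (12) and (13) give

$$\frac{|x|}{6\cdot2^d}\,\nu(D)\le H(t|x|/4)\le Ct^{-\epsilon}|x|\,\nu(x).$$

This is (5) for $t\ge12+2R$. For $2\le t<12+2R$, (5) follows directly from (11). □

### 9.4 Proof of Lemma 5.3

Draw $x_0$ from $\nu$, and let $N$ be the least $k\ge1$ with $|2^{-k}x_0|\le2R_0+2$. Let $U_1,U_2,\dots$ be uniform on $B_{1/2}$. Let $x_*$ be uniform on $B_1$, and draw $S_*$ from $\pi_0$ conditioned on a compact set of positive definite matrices with positive mass. All these draws are independent.

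For $0\le k<N$, put $x_{k+1}=x_k/2+U_{k+1}$, and draw $S_k$ from $J(\cdot\mid x_k)$ conditioned on $\Sigma\succeq\sigma_0^2I$. Put $S_k=S_*$ for $k\ge N$, and $x_k=x_*$ for $k\ge K:=N+1$. Condition (i) is clear.

For $1\le k\le N$ we have $x_k=2^{-k}x_0+V_k$, where $V_k=\sum_{i\le k}2^{i-k}U_i$ lies in $B_1$. For $k>N$ we have $|x_k|\le1$ and $|2^{-k}x_0|\le R_0+1$. Thus (ii) holds with $R=R_0+2$.

Put $\rho=2^{-\epsilon}$. We claim that

$$\text{the density of }x_k\text{ on }\{k\le N\}\text{ is at most }C\rho^k\nu. \tag{14}$$

This is trivial for $k=0$. For $k\ge1$, the vector $V_k$ is independent of $x_0$, and its density is bounded uniformly in $k$. So the density in (14) is at most $C\nu(B(2^kx,2^k))$ at the point $x$. For $k=1$, apply (11). For $2\le k\le N$, we have $|2^{-k}x_0|>R_0+1$. Hence $|x_k|>R_0$, and (5) applies.

Let $J'$ be the restriction of $J$ to $\Sigma\succeq\sigma_0^2I$. By (14) and (4), the law of $(x_k,S_k)$ on $\{k<N\}$ is at most $C\rho^kJ'$. By (10), the image of $J'$ under $(x,\Sigma)\mapsto(x/2+u,\Sigma)$ is at most $CJ$, uniformly in $|u|\le1/2$. Since $U_{k+1}$ is independent of $(x_k,S_k,N)$, the law of $(x_{k+1},S_k)$ on $\{k<N\}$ is at most $C\rho^kJ$.

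Finally, $\varphi_\Sigma(x)$ is bounded below when $\Sigma$ lies in the chosen compact set and $|x|\le2R_0+3$. So the law of $(x_*,S_*)$ is at most $CJ$. On $\{k=N\}$, the vector $x_k$ lies in $B_{2R_0+3}$ and has density at most $C\rho^k$, by (14). This event also has probability at most $C\rho^k$. Hence the laws of $(x_k,S_*)$ and $(x_*,S_*)$ on it are at most $C\rho^kJ$. This proves (iii). □

## 10 Appendix C: Proofs for the Examples

### 10.1 Proof of Claim 6.1

Let $Y$ and $Z$ be independent with halving tails, and let $Z$ be unbounded. We first show that $YZ$ has a halving tail.

Choose $\Lambda$ and $r_0$ so that both tails fall by a factor of $8$ between $r$ and $\Lambda r$, whenever $r\ge r_0$. Split the event $\{YZ>\Lambda r\}$ according to whether $Z\le r/r_0$, or $Y\le r/r_0$, or neither. Conditioning on $Z$ in the first case and on $Y$ in the second,

$$\Pr(YZ>\Lambda r)\le\tfrac14\Pr(YZ>r)+\Pr(Y>r/r_0)\Pr(Z>r/r_0).$$

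Since $\Pr(YZ>r)\ge\Pr(Y>r/r_0)\Pr(Z>r_0)$, the last term is at most $\frac14\Pr(YZ>r)$ for large $r$.

Now $|\beta_j|=\sigma_j\chi$, where $\chi$ is an independent chi variable. Both $\chi$ and $1/\chi$ are unbounded with halving tails. So $|\beta_j|$ and $1/|\beta_j|$ have halving tails. Thus, for some $\Lambda$,

$$F_j(\Lambda r)-F_j(r)\ge\tfrac12\min(F_j(r),1-F_j(r))$$

for all sufficiently small and all sufficiently large $r$. The left side is at most $CrF_j'(r)$, because the density of $\beta_j$ is nonincreasing along rays. On the remaining compact range, $rF_j'(r)$ is continuous and positive. Hence $\eta_j>0$.

Conversely, if $\eta_j>0$, then (6) shows that $E|\beta_j|^{\pm\epsilon}<\infty$ for small $\epsilon>0$. These moments equal $E\sigma_j^{\pm\epsilon}\,E\chi^{\pm\epsilon}$. □

### 10.2 Proof of Claim 6.2

Put $n=m+m_0$. Given $\beta$, the matrix $\Omega^{-1}$ is distributed as $A^{-1/2}WA^{-1/2}$, where $A=\Psi+\beta^T\beta$ and $W$ is standard Wishart with $n$ degrees of freedom. Its operator norm is at most $\|\Psi^{-1}\|\,\|W\|$. This gives (4).

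Let $\Delta(x)=\det(I+x^Tx)$. The density $\nu(x)$ is proportional to $\det(\Psi+x^Tx)^{-n/2}$, and hence comparable to $\Delta(x)^{-n/2}$. Since $n>m+p-1$, the function $\Delta^{-n/2}$ is integrable over matrices of size $m\times p$ or smaller. It is the kernel of a matrix $t$ density.

Let $x$ have Frobenius norm at least $2\sqrt p$, and let $k\ge1$ be the number of its singular values that are at least $2$. After rotations, we may take $x$ diagonal, with these singular values first.

Partition $y\in B(x,1)$ into blocks, with $y_{11}$ of size $k\times k$. The singular values of $y_{11}$ are at least half the corresponding singular values of $x$. Thus $y_{11}^{-1}$, $y_{12}$ and $y_{21}$ have operator norm at most $1$. With $w=y_{22}-y_{21}y_{11}^{-1}y_{12}$,

$$y=\begin{pmatrix}I&0\\y_{21}y_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}y_{11}&0\\0&w\end{pmatrix}\begin{pmatrix}I&y_{11}^{-1}y_{12}\\0&I\end{pmatrix}.$$

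The inverses of the outer factors have norm at most $2$. Each singular value of $y$ is therefore at least a quarter of the corresponding singular value of the middle factor. Hence

$$\Delta(ty)\ge c\,\Delta(ty_{11})\,\Delta(tw)\ge c'\,t^{2k}\Delta(x)\,\Delta(tw),$$

where $\Delta=1$ for an empty matrix.

Integrate first over $y_{22}$, which is a translate of $w$. The other blocks range over a set of bounded volume. This gives

$$\nu(B(tx,t))=t^{mp}\int_{B(x,1)}\nu(ty)\,dy\le C\,\nu(x)\,t^{mp-kn-(m-k)(p-k)}.$$

The exponent equals $-k(m_0-p+k)$, which is at most $-(m_0-p+1)$. □
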